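# Service Caching and Pricing under Congestion: an Approximation Scheme with an Almost Optimal Exponent

Claude

*Autonomous unpublished manuscript*

***Abstract*—An edge operator decides which applications to cache and what to charge, after which randomly active devices play a congestion game for its server. Tütüncüoğlu and Dán showed that the operator's expected profit is neither monotone nor weakly submodular, and they chose the cache heuristically. We determine the approximability of this problem. For every $\epsilon>0$, a deterministic algorithm finds a cache and prices whose profit is at least $(1-\epsilon)$ times the revenue of any feasible decision, minus that decision's caching cost. On an input of length $|I|$ it takes time $|I|^{\tilde O(1/\epsilon)}$, with no assumption on the load, the payments or the activity probabilities. Under the Exponential Time Hypothesis this exponent is optimal up to polylogarithmic factors. The scheme covers application-specific prices and pessimistic equilibrium selection. It also gives an approximation scheme for item pricing and assortment selection for a $k$-demand buyer with independent values, with $k$ part of the input.**

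## I. Introduction

An edge server can execute a task only if it stores the application, and a *wireless device* (WD) sends it the task only if both the price and the load are low enough. Caching one more application therefore brings new customers, but they may displace customers who pay far more.

Tütüncüoğlu and Dán [1] captured this effect in the *Dynamic Time Constrained Computation Offloading* (DTCCO) game. They found the optimal price for a given cache and a known set of active WDs. They also proved that the expected profit is neither monotone nor weakly submodular in the cache. They therefore chose the cache by a greedy heuristic, and their regret bound concerns the price for a fixed cache. This leaves open a question that every efficient learning policy must face: can a near-optimal cache be computed, even when the demand distribution is known? To our knowledge, no constant-factor guarantee was available.

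The closest positive result comes from algorithmic pricing. Bowers et al. [2] gave a *polynomial-time approximation scheme* (PTAS) for problems in which a single winner is chosen among independent alternatives, under a condition called utility alignment. They asked about constraints and multi-item purchases. In the DTCCO game the number of winners is unbounded and is determined by the equilibrium. Moreover, each caching decision admits a whole group of WDs, and storage is limited.

Our contributions are the following.

- We give a PTAS for joint caching and pricing with running time $|I|^{O(\epsilon^{-1}\log^4(1/\epsilon))}$ (Theorem 1). It respects the storage capacity exactly and uses exact equilibria.
- We show that this exponent is optimal up to polylogarithmic factors under the *Exponential Time Hypothesis* (ETH), already in the model of [1] (Theorem 2). The same reduction rules out polynomial-time learning with polynomially small average regret, unless NP = RP.
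- We show that the error cannot be measured against net profit, and that arbitrary correlation between WDs cannot be allowed (Proposition 4).
- We obtain a PTAS for item pricing and knapsack-constrained assortment selection for a $k$-demand buyer (Corollary 2).

Section II states the problem, and Section III establishes the structure of optimal decisions. Section IV presents the algorithm and Section V the lower bounds. Section VI reviews earlier work, and Section VII concludes.

| Symbol | Meaning |
|---|---|
| $R(x),\ C(x)$ | Expected revenue and caching cost of decision $x$ |
| $p_e,\ w_e,\ k_e$ | Probability, payment and tolerance of request $e$ |
| $o(e)$ | Offer to which request $e$ belongs |
| $Z_y(t)$ | Load that the offers in $y$ generate before position $t$ |
| $a_e$ | Expected revenue from $e$ if $o(e)$ is the only offer |
| $\rho_e(y)$ | Fraction of $a_e$ that remains when $y$ is also offered |
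| $\langle U\rangle$ | $U$ conditioned on $U\ge1$ |

TABLE I. Main notation.

## II. System Model and Problem Formulation

### A. Devices

There are $J$ applications and $N$ WDs, and WD $i$ uses application $\phi_i$. In each time slot the WDs draw their states independently from explicitly listed finite distributions. A WD is either inactive, or has a positive *workload* and *threshold prices* $\pi_{i,1}\ge\dots\ge\pi_{i,N}$.

An active WD whose application is cached is willing to be one of $m$ offloaders if and only if the unit price is at most $\pi_{i,m}$. If it offloads, it pays the unit price times its workload. A negative threshold encodes a deadline that cannot be met.

The model of [1], which we call the *basic model*, has one active state per WD. In the notation of [1, Lemma 1], the workload is $L_{\phi_i}D_i$ and, whenever the deadline can be met,
$$\pi_{i,m}=\beta_i\big(f_i^l\gamma_i^l-p_i^*(1/f_i^l-m/f^c)\big).\tag{1}$$
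Allowing several active states also covers random task sizes and fading channels.

The *tolerance* of a WD is the largest $m$ for which it is willing to offload, or zero if there is none. As in [1], an indifferent WD offloads. A set $\mathcal A$ of offloaders is thus a *Nash equilibrium* (NE) if its members have tolerance at least $|\mathcal A|$ and all other WDs have tolerance at most $|\mathcal A|$.

### B. Problem Formulation

Application $j$ has size $s_j\ge0$ and cost $c_j\ge0$. Before the states are drawn, the operator chooses a decision $x$. It consists of a cache of total size at most $S$ and of prices in $[0,\bar\pi]$. We allow either one uniform price, as in [1], or one price per application. The WDs then play the NE with the highest revenue, as in the strong Stackelberg equilibrium of [1]. We also treat the pessimistic case, in which they play the NE with the lowest revenue.

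Let $R(x)$ be the expected revenue and $C(x)$ the caching cost, so that $R(x)-C(x)$ is the expected reward of [1]. We seek a feasible $\hat x$ with
$$R(\hat x)-C(\hat x)\ \ge\ (1-\epsilon)R(x)-C(x)\quad\text{for all feasible }x.\tag{2}$$
Without costs this is a $(1-\epsilon)$-approximation. If the optimal profit is at least a fraction $\alpha$ of the corresponding revenue, it is a $(1-\epsilon/\alpha)$-approximation of the profit.

All data are rational, and $|I|$ is their encoding length. Logarithms are to base 2. Without loss of generality, $1/\epsilon\ge2$ is an integer.

## III. Structure of Equilibria and of Optimal Decisions

### A. Equilibria as a Ranking

We begin by restating Lemmas 4 and 5 of [1] as a rule for individual WDs.

**Lemma 1.** *Rank the WDs of positive tolerance by nonincreasing tolerance. Let a WD offload if and only if the number of WDs before it is less than its tolerance. If equal tolerances are ranked by nonincreasing (nondecreasing) payment, the outcome is an NE with the highest (lowest) revenue.*

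*Proof.* Let $\mathcal H_r$ be the set of WDs with tolerance at least $r$, and let $m$ be the largest $r\ge0$ with $|\mathcal H_r|\ge r$. A set $\mathcal A$ of size $r$ is an NE exactly when $\mathcal H_{r+1}\subseteq\mathcal A\subseteq\mathcal H_r$. Since $|\mathcal H_r|-r$ is decreasing, this forces $r=m$. Hence the equilibria consist of $\mathcal H_{m+1}$ and any $m-|\mathcal H_{m+1}|$ WDs of tolerance $m$. Under the rule, the WD of rank $r$ offloads exactly when $|\mathcal H_r|\ge r$. The rule thus selects the first $m$ WDs, and the claim follows. □

Let $\Pi$ consist of $\bar\pi$ and all thresholds in $[0,\bar\pi]$. Rounding a price up to $\Pi$ changes no tolerance and lowers no payment, so we may restrict prices to $\Pi$ (compare [1, Theorem 2]). The operator's problem then takes the following form.

**Definition 1** (Ranked admission). *Each application has finitely many offers. An offer $o$ has a size $s_o\ge0$, a cost $c_o\ge0$ and, for each WD of the application, a list of mutually exclusive requests. The requests of all offers are numbered $1,\dots,n$. Request $e$ has a probability $p_e$, a payment $w_e\ge0$ and an integer tolerance $k_e$, where $k_1\ge\dots\ge k_n\ge1$.*

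*A configuration is a set of offers with at most one offer per application. It is feasible if its total size is at most $S$. The WDs of the chosen offers issue their requests independently. An issued request $e$ is served if fewer than $k_e$ issued requests precede it.*

With application-specific prices, the offers are the pairs $(j,\pi)$ with $\pi\in\Pi$. The requests are the states of positive tolerance, numbered as in Lemma 1. With a uniform price, we solve one instance for each $\pi\in\Pi$. From now on we work with Definition 1.

### B. Expected Revenue

For a configuration $y$, let $Z_y(t)$ be the number of its issued requests with index less than $t$. It is a sum of at most $N$ independent Bernoulli variables, one per WD, and it is nondecreasing in $t$. We write $Z_o$ for $Z_{\{o\}}$.

For an integer random variable $U$, let $\langle U\rangle$ have the law of $U$ conditioned on $U\ge1$, and take it to be independent of all other variables. If $P(U\ge1)=0$, set $\langle U\rangle=1$.

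Let $V_e$ count the issued requests of $o(e)$ that precede $e$ and come from WDs other than the WD of $e$. Define
$$g_e=P(V_e<k_e),\qquad a_e=p_ew_eg_e,\qquad K_e=\langle k_e-V_e\rangle .$$
For a configuration $y$ of other applications, let $\rho_e(y)=P(Z_y(e)<K_e)$. Independence gives
$$R(x)=\sum_{e:\,o(e)\in x}a_e\,\rho_e\big(x\setminus o(e)\big).\tag{3}$$
Every term can be computed by convolution, so $R(x)$ can be evaluated exactly in polynomial time. Requests with $a_e=0$ only add load, and we omit them from sums such as (3).

The probability $g_e$ may be exponentially small while $w_e$ is exponentially large. Conditioning moves this rare event into the known coefficient $a_e$. We then need to control the conditioned variable $K_e$. Call $U$ a *slack* if it is an integer constant minus a sum of independent Bernoulli variables.

**Lemma 2.** *Let $U$ be a slack, and let $Y$ be an independent Bernoulli variable with mean $q$.*

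*(a) $\langle U-Y\rangle$ is stochastically nonincreasing in $q$. Hence a conditioned slack decreases stochastically when we raise Bernoulli means, add Bernoulli terms, or lower the constant.*

*(b) For every $s\ge1$,*
$$P(\langle U\rangle=s)\le P(\langle U-Y\rangle=s)+P(\langle U+1-Y\rangle=s).$$

*Proof.* Put $f(s)=P(U=s)$ and $F(s)=P(U\ge s)$. If $F(2)=0$, then $\langle U\rangle=\langle U-Y\rangle=1$ and both claims hold. Assume $F(2)>0$. Log-concavity without internal zeros is preserved by convolution [3], so both $f$ and $F$ have this property. Thus, for $s\ge1$,
$$f(0)f(s)\le f(1)f(s-1),\qquad F(1)F(s+1)\le F(2)F(s).\tag{4}$$

For (a), the probability
$$P(\langle U-Y\rangle\ge s)=\frac{(1-q)F(s)+qF(s+1)}{(1-q)F(1)+qF(2)}$$
is a weighted average of $F(s)/F(1)$ and $F(s+1)/F(2)$. By (4) the second ratio is at most the first, and its weight increases with $q$. Adding a term raises a mean from 0, and lowering the constant by one raises a mean from 0 to 1.

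For (b), we first have $P(\langle U-Y\rangle=s)\ge(1-q)f(s)/F(1)$. Next, (4) and $f(1)\le F(1)$ give $f(s-1)\ge f(0)f(s)/F(1)$. Therefore
$$P(\langle U+1-Y\rangle=s)=\frac{(1-q)f(s-1)+qf(s)}{(1-q)f(0)+F(1)}\ge\frac{f(s)}{F(1)}\cdot\frac{(1-q)f(0)+qF(1)}{(1-q)f(0)+F(1)}\ge q\,\frac{f(s)}{F(1)}.$$
Adding the two bounds proves (b). □

### C. Congestion at an Optimum

Although $R$ is not submodular, the logarithm of each $\rho_e$ is submodular. This has the following consequence.

**Lemma 3.** *Let $g_e>0$, and let $y'$ contain each offer of $y$ independently with probability $\lambda\in(0,1]$. Then $E[\rho_e(y')]\ge\rho_e(y)^\lambda$.*

*Proof.* We may assume $\rho_e(y)>0$. For $z\subset y$ and $o\in y\setminus z$,
$$\frac{\rho_e(z\cup\{o\})}{\rho_e(z)}=P\big(Z_o(e)<\langle k_e-V_e-Z_z(e)\rangle\big).$$
By Lemma 2(a), this ratio does not increase as $z$ grows. We now apply the usual sampling argument for submodular functions [4]. List $y$ as $o_1,o_2,\dots$ and put $y_l=\{o_1,\dots,o_l\}$. Since $\rho_e(\emptyset)=1$, telescoping gives
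$$\log\rho_e(y')\ge\sum_{l:\,o_l\in y'}\log\frac{\rho_e(y_l)}{\rho_e(y_{l-1})}.$$
The right side has expectation $\lambda\log\rho_e(y)$, and Jensen's inequality completes the proof. □

Fix a feasible $x^*$ that maximizes $(1-\epsilon)R-C$. Write $R^*=R(x^*)$ and $\rho_e^*=\rho_e(x^*\setminus o(e))$, and set
$$h=\lceil2\log(8/\epsilon)\rceil,\qquad\eta=\frac{\epsilon}{12h},\qquad L=\frac{2h+4}{\eta}+1 .$$
Call a request of $x^*$ *viable* if $a_e>0$ and $\rho_e^*\ge2^{-h}$. We show that viable requests earn almost all of the revenue, and that they would not earn much more without competition from other applications.

**Proposition 1.** *The viable requests satisfy*
$$\sum_{e\text{ viable}}a_e\rho_e^*\ge(1-\epsilon/4)R^*,\qquad\sum_{e\text{ viable}}a_e\le2hR^*.\tag{5}$$

*Proof.* Every $x'\subseteq x^*$ is feasible and costs at most $C(x^*)$, so optimality implies $R(x')\le R^*$. Let $x'$ keep each offer independently with probability $\lambda$. By (3) and Lemma 3,
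$$R^*\ge E[R(x')]\ge\lambda\sum_{e:\,o(e)\in x^*}a_e(\rho_e^*)^\lambda .$$
With $\lambda=1/2$, the requests that are not viable earn at most $2^{-h/2}\cdot2R^*\le\epsilon R^*/4$. With $\lambda=1/h$, every viable request has $(\rho_e^*)^\lambda\ge1/2$, which gives the second bound. □

### D. Checkpoints

Formula (3) involves the load at $n$ positions. We next show that $L$ positions suffice, simultaneously for all viable requests. For a set $\mathcal T\subseteq\{1,\dots,n\}$ of *checkpoints* with $n\in\mathcal T$, let $t(e)=\min\{t\in\mathcal T:t\ge e\}$.

**Proposition 2.** *There is a set of at most $L$ checkpoints such that every viable request $e$ satisfies*
$$P\big(Z_{x^*\setminus o(e)}(t(e))<K_e\big)\ge\rho_e^*-\eta.\tag{6}$$

*Proof.* Call an offer of $x^*$ *saturated* if it has a viable request with $g_e<1/2$.

We first show that at most $h$ offers are saturated. Choose one such request from each saturated offer, and denote them by $e_1<\dots<e_r$. For $l<r$ we have $Z_{o(e_l)}(e_r)\ge V_{e_l}$ and $K_{e_r}\le k_{e_r}\le k_{e_l}$. If $r\ge2$, independence of the offers gives
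$$2^{-h}\le\rho^*_{e_r}\le\prod_{l<r}P(V_{e_l}<k_{e_l})<2^{-(r-1)} .$$
Hence $r\le h$.

For $b\in\{0,1\}$ and $o\in x^*$ define
$$\Phi_b(t)=P\big(Z_{x^*}(t)<k_t+b\big),\qquad\Phi_{o,b}(t)=P\big(Z_{x^*\setminus o}(t)<\langle k_t+b-Z_o(t)\rangle\big).$$
As $t$ grows, loads increase and $k_t$ decreases. All these functions are therefore nonincreasing, where for $\Phi_{o,b}$ we use Lemma 2(a). So is
$$\Phi=2\Phi_0+2\Phi_1+\sum_{o\text{ saturated}}(\Phi_{o,0}+\Phi_{o,1}),$$
which takes values in $[0,2h+4]$. Let $\mathcal T$ contain the last position of each nonempty level set of $\lfloor\Phi/\eta\rfloor$. Then $|\mathcal T|\le L$, and $\Phi(e)-\Phi(t(e))<\eta$ for all $e$.

Fix a viable $e$, and write $o=o(e)$, $y=x^*\setminus o$, $t=t(e)$ and $U=k_e-V_e$. It suffices to show that
$$\delta:=P\big(Z_y(e)<K_e\le Z_y(t)\big)\le\Phi(e)-\Phi(t).$$
Let $Y$ indicate that the WD of $e$ issues a request preceding $e$. Then $Y$ is independent of $U$, and $k_e+b-Z_o(e)=U+b-Y$.

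Suppose that $o$ is not saturated. Then $g_e\ge1/2$, so $\delta\le2P(Z_y(e)<U\le Z_y(t))$. On the latter event, $b=Y$ satisfies both $Z_{x^*}(e)<k_e+b$ and $Z_{x^*}(t)\ge k_t+b$. The events defining $\Phi_b$ are nested, so for fixed $b$ these two inequalities hold with probability $\Phi_b(e)-\Phi_b(t)$. Thus $\delta\le2\sum_b(\Phi_b(e)-\Phi_b(t))$.

Suppose that $o$ is saturated. Lemma 2(b), followed by Lemma 2(a), gives
$$\begin{aligned}\delta&\le\sum_bP\big(Z_y(e)<\langle k_e+b-Z_o(e)\rangle\le Z_y(t)\big)\\&=\sum_b\Big(\Phi_{o,b}(e)-P\big(Z_y(t)<\langle k_e+b-Z_o(e)\rangle\big)\Big)\le\sum_b\big(\Phi_{o,b}(e)-\Phi_{o,b}(t)\big).\end{aligned}$$
Every summand of $\Phi$ is nonincreasing, so $\delta\le\Phi(e)-\Phi(t)$ in both cases. □

## IV. An Approximation Scheme for Caching and Pricing

### A. Sketching the Load

We describe the load at a checkpoint by a short vector that is additive over offers. We use a theorem of Daskalakis and Papadimitriou [5, Theorem 3]. It states that if two equally long lists of at least $d$ Bernoulli means in $[0,1/2]$ have the same power sums of orders $1,\dots,d$, then the corresponding independent sums are within total variation distance $13(d+1)^{1/4}2^{-(d+1)/2}$.

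Choose $d=O(\log(1/\epsilon))$ so that this bound is at most $\eta/4$, and let $Q=4N/\eta$. To a mean $q$, with $z=\lfloor Qq\rfloor$, assign the following vector in $\mathbb Z^{2d+1}$:
$$\begin{cases}(z,z^2,\dots,z^d,0,0,\dots,0)&\text{if }z\le Q/2,\\(0,\dots,0,1,Q-z,\dots,(Q-z)^d)&\text{otherwise.}\end{cases}$$
The *sketch* $\sigma_t(y)$ is the sum of these vectors over the Bernoulli terms of $Z_y(t)$. Thus $\sigma_t(y)=\sum_{o\in y}\sigma_t(o)$.

**Lemma 4.** *If $\sigma_t(y)=\sigma_t(y')$, then $Z_y(t)$ and $Z_{y'}(t)$ are within total variation distance $\eta$.*

*Proof.* Rounding the means down to multiples of $1/Q$ changes each of the two laws by at most $N/Q=\eta/4$. Pad the lists of rounded means that are at most $1/2$ with zeros. By the cited theorem, the corresponding sums are within $\eta/4$. The two lists of larger means have equal length, and the same argument applies to their complements. The four errors add up to $\eta$. □

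Let $\mathcal S_t$ be the set of sketches at position $t$ of all configurations, feasible or not. Then $|\mathcal S_t|\le(NQ^d+1)^{2d+1}$. By adding one application at a time, we can compute $\mathcal S_t$ together with a witness configuration $y_{t,v}$ for each $v\in\mathcal S_t$.

### B. The Algorithm

The algorithm guesses the checkpoints $\mathcal T$ and the sketches $\Sigma=(\Sigma_t)_{t\in\mathcal T}$ of $x^*$. For a request $e$, put $t=t(e)$ and $v=\Sigma_t-\sigma_t(o(e))$, and define
$$\hat\rho_e=\max\big\{0,\ P(Z_{y_{t,v}}(t)<K_e)-\eta\big\},$$
with $\hat\rho_e=0$ if $v\notin\mathcal S_t$. The estimated profit of offer $o$ is
$$u_o=\sum_{e:\,o(e)=o}a_e\hat\rho_e-c_o .\tag{7}$$
Given the guess, $u_o$ does not depend on which other offers are chosen.

```
Algorithm 1: Caching and pricing with checkpoints
1  Candidates = {empty configuration}
2  for each set T of at most L checkpoints and each Σ in ∏_{t∈T} S_t
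3      compute u_o for all offers by (7)
4      for each nonzero B in {|u_o|}
5          among the feasible configurations x with σ_t(x) = Σ_t for all t∈T
           and |u_o| ≤ B for all o∈x, find one that maximizes
           the sum over o∈x of floor(4J·u_o/(εB))
6          add it to Candidates, if it exists
7  return the candidate with the highest profit, evaluated by (3)
```

Line 5 is solved by dynamic programming over the applications. A state consists of the partial sketches at the checkpoints and the partial objective, which is an integer of absolute value at most $4J^2/\epsilon$. For each state we keep a configuration of minimum total size. Sizes are never rounded.

### C. Analysis

**Theorem 1.** *A decision satisfying (2) can be computed deterministically in time $|I|^{O(\epsilon^{-1}\log^4(1/\epsilon))}$. This holds for every ranked admission instance. In particular, it holds for the DTCCO game with uniform or application-specific prices, under optimistic or pessimistic equilibrium selection.*

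*Proof.* Consider any guess and any configuration $x$ with sketches $\Sigma$. For a request $e$ of $x$, the configuration $y=x\setminus o(e)$ has the same sketch at $t(e)$ as the witness used in $\hat\rho_e$. Lemma 4 and $t(e)\ge e$ give
$$P(Z_y(t(e))<K_e)-2\eta\ \le\ \hat\rho_e\ \le\ P(Z_y(t(e))<K_e)\ \le\ \rho_e(y).\tag{8}$$
By (3), the estimates never overstate the profit:
$$R(x)-C(x)\ge\sum_{o\in x}u_o.\tag{9}$$

Now take the checkpoints of Proposition 2 and the sketches of $x^*$. By (6) and (8), every viable request has $\hat\rho_e\ge\rho_e^*-3\eta$. All other estimates are nonnegative, so (5) yields
$$\sum_{o\in x^*}u_o\ge(1-\epsilon/4)R^*-6h\eta R^*-C(x^*)=(1-3\epsilon/4)R^*-C(x^*).\tag{10}$$

If $u_o=0$ for all $o\in x^*$, then (10) shows that the empty configuration satisfies (2). Otherwise take $B=\max_{o\in x^*}|u_o|$. For $o\in x^*$, (8) gives $u_o\le R^*$. Also $-u_o\le C(x^*)\le R^*$, because $x^*$ is at least as good as the empty configuration. Hence $B\le R^*$.

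The configuration $x^*$ is admissible in Line 5, and rounding at most $J$ terms loses at most $\epsilon B/4$. By (9) and (10), the candidate found has profit at least $(1-\epsilon)R^*-C(x^*)$. This proves (2).

It remains to bound the running time. If $J\le1/\epsilon$, we enumerate all configurations instead, in time $|I|^{O(1/\epsilon)}$. Otherwise $Q=|I|^{O(1)}$, and so $|\mathcal S_t|=|I|^{O(d^2)}$. The number of guesses and the number of states are then both $|I|^{O(Ld^2)}$, and all numbers have polynomial length. Finally, $Ld^2=O(\epsilon^{-1}\log^4(1/\epsilon))$. □

### D. Extensions

Activity is often correlated through a common traffic regime, such as the time of day.

**Corollary 1.** *Suppose that the WDs are independent conditionally on a regime that takes $\omega$ values and is drawn after the operator decides. Then Theorem 1 holds with its exponent multiplied by $\omega$.*

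*Proof.* The revenue is a sum of $\omega$ expressions of the form (3), with the probability of each regime absorbed into its coefficients $a_e$. The proof of Proposition 1 applies to this sum. The proof of Proposition 2 uses viability but not optimality, so it applies within each regime. We guess checkpoints and sketches for every regime and impose all of them in Line 5. The proof of Theorem 1 is otherwise unchanged. □

The scheme also applies outside edge computing. A *$k$-demand buyer* has independent, nonnegative, finitely supported values $v_j$ for $J$ items. She buys at most $k$ of the stocked items so as to maximize total value minus total price, breaking ties in the seller's favor.

**Corollary 2.** *There is a PTAS for maximizing the expected revenue from a $k$-demand buyer, with $k$ part of the input and a knapsack constraint on the stocked items. Prices may be fixed, chosen from given lists, or arbitrary nonnegative numbers.*

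*Proof.* First let the price lists be finite. Each pair $(j,\pi_j)$ is an offer with one WD, and each value $v_j\ge\pi_j$ is a request with payment $\pi_j$ and tolerance $k$. Rank the requests by nonincreasing $v_j-\pi_j$, and then by nonincreasing price. The served requests form the buyer's purchase, so Theorem 1 applies.

For arbitrary prices we use the discounting argument attributed to Nisan in [6]. Discard the items that do not fit on their own. Stocking a single item earns $\underline R=\max_{j,v}vP(v_j\ge v)$, which we may assume is positive. Let $\pi_0=\epsilon^2\underline R/J$. The grid consisting of $0$ and the numbers $\pi_0(1+\epsilon^2)^l$, $l\ge0$, up to the largest value has polynomial size. Items priced above the largest value can be removed.

Replace each optimal price $\pi_j$ by the largest grid point $\pi_j'\le(1-\epsilon)\pi_j$. Then
$$\epsilon\pi_j\le\pi_j-\pi_j'\le(\epsilon+\epsilon^2)\pi_j+\pi_0.$$
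Let $A$ and $A'$ be the purchases before and after the change. Adding the buyer's two optimality conditions gives $(\pi-\pi')(A')\ge(\pi-\pi')(A)$. Hence $(1+\epsilon)\pi(A')\ge\pi(A)-\epsilon\underline R$, and so $\pi'(A')\ge(1-O(\epsilon))\pi(A)-O(\epsilon)\underline R$. Taking expectations shows that the grid loses only an $O(\epsilon)$ fraction of the optimum. □

## V. Hardness Results

In this section the WDs play the NE with the highest revenue, as in [1].

Any tolerances $k_i\in\{1,\dots,N\}$ and positive workloads can be realized in the basic model. In the notation of [1], set $L_j=W=f^c=h_i=\tilde\sigma_i=\hat p_i=\beta_i=\bar\pi=1$, $f_i^l=1/(2k_i)$ and $\gamma_i^l=2k_i(2k_i+1)$. At full power, offloading takes time $2mD_i$, while the deadline is $2k_iD_i$. Offloading is thus feasible exactly when $m\le k_i$, and then (1) is at least 1. Tolerances do not depend on the price, so price 1 is optimal and payments equal workloads.

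### A. Dependence on the Accuracy

We reduce from binary constraint satisfaction (2-CSP). Consider an instance with $K$ constraints, each on two distinct variables, in which every variable occurs in at most $\Delta$ constraints.

**Proposition 3.** *For all constants $\Delta$ and $\gamma>0$ there is an $\epsilon_0>0$ with the following property. From a 2-CSP as above with $K\ge12\Delta/\gamma$, one can compute in polynomial time a number $R_0>0$ and an instance of the basic model with unit sizes and zero costs such that:*

- *if the 2-CSP is satisfiable, the optimal revenue is at least $R_0$;*
- *if every assignment violates at least $\gamma K$ constraints, the optimal revenue is less than $(1-\epsilon_0/K)R_0$.*

*Proof.* We may assume that $\gamma\le1$ and that every constraint has a satisfying pair of values. Put $b=8\Delta+2$ and $\tau=K(b+2)$. Fix an integer constant $\kappa\ge20$ such that $\beta:=\kappa^{-2}\le\gamma/(4\Delta(\Delta+b))$.

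*Construction.* Create a *value site* for every pair of a variable and a value, and $b$ *guard sites* for every constraint. Number all sites $1,\dots,\Lambda$, and let
$$D=\tau(2\Lambda+\tau+1),\qquad M=(\kappa\tau D)^2,\qquad\mu=4^{-M}\tbinom{2M}{M},\qquad\theta=D\mu .$$
Since $1/(2\sqrt M)\le\mu\le1/\sqrt M$, we have $1/(2\kappa)\le\tau\theta\le1/\kappa$.

A *token* at site $\ell$ is a group of $D$ always active WDs: one *payer* with workload 1, and $D-1$ *fillers*. They have tolerance $M-2\ell$, except that a payer at a guard site has tolerance $M-2\ell-1$. The fillers of the whole instance have equal workloads, which sum to $\theta$. By Lemma 1, payers come before the fillers at a value site and after them at a guard site.

For each constraint and each pair of values satisfying it, create an application with $b+2$ tokens. It has one token at each of the two corresponding value sites, and one at each guard site of the constraint.

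Finally, create a *background* application with $2M$ WDs. Each is active with probability $1/2$ and has tolerance $N$ and workload $2\tau/M$. These WDs are ranked first and earn $2\tau$ in expectation. The capacity is $S=K+1$.

*Service probabilities.* Let $G\sim\mathrm{Bin}(2M,1/2)$ be the background load, and let $F(r)=P(G<M-rD)$. Every value of $G$ has probability at most $\mu$. For $0\le z\le\tau D$,
$$P(G=M-z)=\mu\prod_{l=1}^z\Big(1-\frac{2l-1}{M+l}\Big)\ge\mu\Big(1-\frac{z^2}{M}\Big)\ge(1-\beta)\mu .$$
Therefore
$$(1-\beta)\theta\le F(r)-F(r+1)\le\theta\qquad(0\le r<\tau).\tag{11}$$

*Form of an optimal cache.* Without the background the revenue is at most $(K+1)(b+2)+\theta\le2\tau$, so we may assume that the background is cached. Every payer is then served with probability at least $1/2-2\tau\theta\ge1/4$. If there is room, adding an application changes the revenue by at least $(b+2)(1/4-\tau\theta)-\theta>0$. We may thus assume that exactly $K$ other applications, and hence $\tau$ tokens, are cached.

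*Revenue of such a cache.* Suppose that a site holds $u$ tokens and the earlier sites hold $r$ tokens in total. Each of its payers is served with probability within $(2\Lambda+\tau+1)\mu=\theta/\tau$ of $F(r)$ at a value site, and of $F(r+u)$ at a guard site.

We compare with the baseline $R_b=2\tau+\sum_{r=0}^{\tau-1}F(r)$, in which these $u$ tokens account for $F(r)+\dots+F(r+u-1)$. By (11), a value site gains $\theta\binom u2$ and a guard site loses $\theta\binom{u+1}2$, each up to a factor in $[1-\beta,1]$.

Let $n_\psi$ be the number of cached applications of constraint $\psi$, and let $X=\sum_\psi\binom{n_\psi}2$. Let $A$ be the number of pairs of tokens that share a value site. The sum of $\binom{u+1}2$ over the guard sites is $b(K+X)$. Including the fillers' payments, the revenue $R$ satisfies
$$(1-\beta)A-b(K+X)-1\ \le\ \frac{R-R_b}{\theta}\ \le\ A-(1-\beta)b(K+X)+2.\tag{12}$$

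*Satisfiable case.* Let $d_v$ be the degree of variable $v$, and let $A^*=\sum_v\binom{d_v}2\le\Delta K$. A satisfying assignment gives a cache with $X=0$ and $A=A^*$. By (12), its revenue is at least
$$R_0:=R_b+\theta\big((1-\beta)A^*-bK-1\big)\in(0,4\tau].$$

*Unsatisfiable case.* Let $A'$ be the number of pairs of tokens at different value sites of the same variable. All integers $z,z'\ge0$ satisfy $zz'\le(z^2+z'^2)/2\le1+2\binom z2+2\binom{z'}2$. Hence
$$A+A'=\sum_v\binom{\sum_{\psi\ni v}n_\psi}{2}\le A^*+4\Delta X .$$
Since $\sum_\psi n_\psi=K$, at most $X$ constraints have $n_\psi=0$. At most $A'$ variables have tokens at two different sites. Give each variable the value of one of its tokens, or any value if it has none. This assignment violates at most $X+\Delta A'$ constraints, so $X+A'\ge\gamma K/\Delta$.

As $(1-\beta)b\ge4\Delta+1$, the upper bound in (12) gives
$$\frac{R_0-R}{\theta}\ge X+A'-\beta(A^*+bK)-3\ge\frac{\gamma K}{2\Delta}.$$
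Thus $R_0-R\ge\gamma/(4\Delta\kappa(b+2))$, which is a positive constant, while $R_0=O(K)$. □

**Theorem 2.** *Consider $(1-\epsilon)$-approximating the optimal revenue in the basic model with unit sizes and zero costs.*

*(a) Under ETH there is a constant $\zeta$ such that this is impossible in time $|I|^{O(\epsilon^{-1}/\log^\zeta(1/\epsilon))}$. It is also impossible in time $f(\epsilon)|I|^{O(1)}$ for any computable $f$.*

*(b) Unless P = NP, it is impossible in time polynomial in $|I|$ and $1/\epsilon$.*

*Proof.* Consider 2-CSPs with $k$ variables, $O(k)$ constraints and alphabet size $\nu\ge2$. The gap problem is to distinguish satisfiable instances from those in which every assignment violates a constant fraction of the constraints. For a suitable constant fraction, the following facts are known.

- Under ETH it cannot be solved in time $\nu^{k/\log^{\zeta_0}k}$, for some constant $\zeta_0$ [7].
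- Under ETH it cannot be solved in time $f(k)\nu^{O(1)}$ [8].
- It is NP-hard, by the PCP theorem [9].

The standard expander construction [9, Sec. 4] bounds the degrees. It preserves the alphabet and satisfiability, and it changes the number of constraints and the gap by constant factors. Instances with a bounded number of constraints can be solved directly.

Apply Proposition 3 with $K=O(k)$ and $\epsilon\le\epsilon_0/K$ of order $1/K$. Evaluating a $(1-\epsilon)$-approximate solution by (3) then solves the gap problem. We have $|I|=(k\nu)^{O(1)}=\nu^{O(\log k)}$. For $\zeta=\zeta_0+2$, the first running time in (a) would therefore be $\nu^{O(k/\log^{\zeta_0+1}k)}$, contradicting the first fact. The remaining claims follow from the other two facts. □

This result also limits the learning problem posed in [1].

**Corollary 3.** *Let $c>0$. Unless NP = RP, no policy both runs in time polynomial in $|I|$ and the horizon $T$, and has expected average regret $|I|^{O(1)}T^{-c}$ on all instances of the basic model with rewards in $[0,1]$.*

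*Proof.* Take an instance from Proposition 3 and divide the workloads by $6\tau$. Rewards now lie in $[0,1]$, and the gap is $\Omega(1/K)$. Simulate the policy for a polynomial $T$ that makes its expected average regret less than half the gap, and evaluate each of its decisions by (3). If the 2-CSP is satisfiable, Markov's inequality shows that with probability at least $1/2$ some decision has expected revenue at least $(1-\epsilon_0/K)R_0/(6\tau)$. In the other case no decision does. □

### B. Net Profit and Correlation

Finally, we justify the form of (2) and the limit on correlation in Corollary 1. The second reduction below adapts an idea of Aouad et al. [10].

**Proposition 4.** *For every $\delta>0$, it is NP-hard to approximate within a factor $J^{1-\delta}$ either (a) the net profit $R-C$ in the basic model, or (b) the revenue when there are $J$ regimes.*

*Proof.* Maximum independent set on $J$ vertices is NP-hard to approximate within $J^{1-\delta}$ for every $\delta>0$ [11]. Take a graph with no isolated vertices and with edges $1,\dots,m$, where $m\ge2$. The applications are the vertices, and all of them fit in the cache. Each reduction below loses at most a factor 2.

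(a) For edge $l$, give each endpoint a WD with tolerance 1, activity probability $m^{-2l}$ and workload $m^{4l}$. Set $c_j=\sum_{l\ni j}m^{2l}-1$. Only one active WD, of largest workload, is served. The profit of a cache $\mathcal X$ is therefore $|\mathcal X|$ minus the expected workload of its active but unserved WDs.

Each edge inside $\mathcal X$ contributes at least $(m^{-2l})^2m^{4l}=1$ to this loss. Deleting one endpoint of each such edge leaves an independent set whose size is at least the profit. Conversely, if $\mathcal X$ is independent, the loss is at most $\sum_{l<l'}m^{-2l}m^{-2l'}m^{4l}\le1/2$.

(b) Let the regime be a uniformly random vertex $j$. In regime $j$, one WD of application $j$ is active, with tolerance 1 and workload $J$. In addition, one WD of each neighbor of $j$ is active, with tolerance $N$ and workload $1/(2J)$. The first WD is served exactly when $j$ is cached and none of its neighbors is. The revenue is thus the number of cached vertices with no cached neighbor, plus at most $1/2$. These vertices form an independent set. □

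## VI. Related Work

Yan et al. [12] study caching and pricing for strategic WDs in a Bayesian Stackelberg game. The congestion model used here was introduced in [13] and extended to random activity in [1]. Both papers choose the cache greedily. A later paper [14] lets the operator allocate resources as well. It proves NP-hardness and gives an approximation algorithm for resource allocation and pricing. Our description of the equilibria and the restriction to threshold prices come from [1].

Castiglioni et al. [15] study congestion games in which the leader itself occupies a resource. Cominetti et al. [16] study the efficiency of equilibria when players participate at random. Neither considers a leader that selects and prices groups of players.

The closest algorithmic work is that of Bowers et al. [2], which improves on the additive scheme of Cai and Daskalakis [17] for unit-demand pricing. We take from [2] the plan of guessing quantiles and then running a dynamic program; related schemes for stochastic probing appear in [18]. Proposition 1 plays the role of their utility alignment. Here it is proved for any number of winners and for groups of WDs, without assuming a relation between rank and payment. Groups cause a further difficulty: an application can congest itself, so that its revenue comes from very rare events. Lemma 2 and Proposition 2 handle this case. Immorlica et al. [19] treat multi-item purchases in a different model, in which buyers differ by a scalar willingness to pay.

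The power-sum sketch is due to Daskalakis and Papadimitriou [5], who used it for anonymous games. Liu et al. [20] recently used such sketches to select a display from which one item is bought. Guarantees of the form (2) are familiar from submodular maximization with linear costs [21].

## VII. Conclusion

Joint caching and pricing in the DTCCO game admits a PTAS, although the profit is neither monotone nor weakly submodular. The scheme rests on two facts: the service probability of each request is log-submodular, and at an optimum the load needs to be controlled at only $\tilde O(1/\epsilon)$ positions. Under ETH, the best possible exponent is $1/\epsilon$ up to polylogarithmic factors.

The scheme settles a question of complexity, and its running time is too large for direct deployment. It also takes the distribution of the WDs' states as input. We have not shown how to achieve (2) in polynomial time from observed offloading decisions alone. By Corollary 3, a policy that does so cannot be polynomial in $1/\epsilon$ unless NP = RP. Unequal resource shares and a strategic choice among several servers also remain open.

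## References

[1] F. Tütüncüoğlu and G. Dán, "Optimal service caching and pricing in edge computing: a Bayesian Gaussian process bandit approach," *IEEE Trans. Mobile Comput.*, 2024.

[2] R. Bowers, M. Garbea, E. Pountourakis, and S. Taggart, "Polynomial-time approximation schemes via utility alignment: Unit-demand pricing and more," arXiv:2506.20030, 2025.

[3] J. Keilson and H. Gerber, "Some results for discrete unimodality," *J. Amer. Statist. Assoc.*, vol. 66, 1971.

[4] U. Feige, V. Mirrokni, and J. Vondrák, "Maximizing non-monotone submodular functions," *SIAM J. Comput.*, vol. 40, 2011.

[5] C. Daskalakis and C. Papadimitriou, "Sparse covers for sums of indicators," *Probab. Theory Relat. Fields*, vol. 162, 2015; arXiv:1306.1265.

[6] S. Chawla, J. Hartline, and R. Kleinberg, "Algorithmic pricing via virtual valuations," in *Proc. ACM EC*, 2007.

[7] M. Bafna, Karthik C. S., and D. Minzer, "Near optimal constant inapproximability under ETH for fundamental problems in parameterized complexity," in *Proc. ACM STOC*, 2025.

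[8] V. Guruswami, B. Lin, X. Ren, Y. Sun, and K. Wu, "Parameterized inapproximability hypothesis under Exponential Time Hypothesis," in *Proc. ACM STOC*, 2024; see also arXiv:2404.08870, Theorem 1.2.

[9] I. Dinur, "The PCP theorem by gap amplification," *J. ACM*, vol. 54, 2007.

[10] A. Aouad, V. Farias, R. Levi, and D. Segev, "The approximability of assortment optimization under ranking preferences," *Oper. Res.*, vol. 66, 2018.

[11] D. Zuckerman, "Linear degree extractors and the inapproximability of max clique and chromatic number," *Theory Comput.*, vol. 3, 2007.

[12] J. Yan, S. Bi, L. Duan, and Y.-J. A. Zhang, "Pricing-driven service caching and task offloading in mobile edge computing," *IEEE Trans. Wireless Commun.*, vol. 20, 2021.

[13] F. Tütüncüoğlu and G. Dán, "Optimal pricing for service caching and task offloading in edge computing," in *Proc. WONS*, 2022.

[14] F. Tütüncüoğlu and G. Dán, "Joint resource management and pricing for task offloading in serverless edge computing," *IEEE Trans. Mobile Comput.*, 2024.

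[15] M. Castiglioni, A. Marchesi, N. Gatti, and S. Coniglio, "Leadership in singleton congestion games: What is hard and what is easy," arXiv:1808.10209.

[16] R. Cominetti, M. Scarsini, M. Schröder, and N. Stier-Moses, "Ordinary and prophet planning under uncertainty in Bernoulli congestion games," arXiv:1903.03309.

[17] Y. Cai and C. Daskalakis, "Extreme-value theorems for optimal multidimensional pricing," in *Proc. IEEE FOCS*, 2011.

[18] D. Segev and S. Singla, "Efficient approximation schemes for stochastic probing and prophet problems," in *Proc. ACM EC*, 2021.

[19] N. Immorlica, B. Lucier, J. Mao, V. Syrgkanis, and C. Tzamos, "Combinatorial assortment optimization," arXiv:1711.02601.

[20] B. Liu, S. Zhang, and Z. Wang, "Who pays and who ranks? Pricing agent-mediated search on two-sided platforms," arXiv:2612.34773, 2026.

[21] M. Sviridenko, J. Vondrák, and J. Ward, "Optimal approximation for submodular and supermodular optimization with bounded curvature," *Math. Oper. Res.*, vol. 42, 2017.
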